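# Fisher Information and Likelihood Inference for the Multivariate Skew-Normal-Tukey-$h$ Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mondal and Genton stated that the Fisher information of the bivariate skew-normal-Tukey-$h$ distribution is nonsingular at zero skewness, and conjectured the same for every dimension $p$. We determine the information matrix and the Hellinger distance up to constant factors, in every dimension and on every compact parameter set. In particular, the information determinant has order $\prod_i(h_i+|\eta|^2)^2$, so the conjecture holds exactly when all tail parameters $h_i$ are positive. We then obtain optimal estimation rates and the limit of the likelihood ratio statistic for symmetry, including at singular points and along sequences approaching them. At a fixed null point the limit is $\chi^2_p$ if and only if at most one $h_i$ vanishes. The parametric bootstrap is nevertheless uniformly valid and attains the optimal detection rate.

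## 1 Introduction

The skew-normal-Tukey-$h$ ($\mathcal{SNTH}$) distribution of Mondal and Genton (2023) gives each component of a skew-normal vector its own tail parameter $h_i\ge0$. It contains the skew-normal distribution of Azzalini and Dalla Valle (1996), whose Fisher information is singular when the skewness vector $\eta$ is zero. Likelihood inference for such a family raises two questions:

1. **Degeneracy of the information.** Where is the information singular, and how fast does it degenerate nearby?
2. **Inference near the singular set.** How do estimators and the likelihood ratio test (LRT) behave there?

On the first question, Proposition 11 of Mondal and Genton (2023) states nonsingularity at $\eta=0$ for $p=2$. They conjecture it for $p>2$ and recommend the $\chi^2_p$ calibration of the LRT of $\eta=0$ whenever $h\ne0$. Ley and Paindaveine (2010) and Hallin and Ley (2012) characterize rank deficiency at symmetry for skew-symmetric families with a fixed kernel. The collinearity of location and skewness scores that they study is also the source of singularity here. Their results do not quantify the degeneration as an unknown kernel approaches a singular one.

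On the second question, Rotnitzky et al. (2000) treat rank deficiency one, and Chiogna (2005) and Hallin and Ley (2014) analyze the $n^{-1/6}$ rate for the univariate skew-normal. The closest multivariate result is that of Amengual et al. (2022). For the submodel with $h=0$ known, they show that the LRT is asymptotically the supremum of the skewness test over linear combinations. The limit law of that supremum was studied by Baringhaus and Henze (1991) and Kuriki and Takemura (2001). General frameworks for nonregular LRTs include Chernoff (1954), Liu and Shao (2003) and Ekvall et al. (2026).

In this article we answer both questions for the full $\mathcal{SNTH}$ family. Let $q$ be the number of zero components of $h$. Our main result, Proposition 6, gives matching upper and lower bounds for the information and the Hellinger distance. It shows that the rank deficiency is $q$ when $\eta=0$ and zero otherwise. Thus even the bivariate statement requires $h_1h_2>0$. The LRT of symmetry converges to $\chi^2_{p-q}+M_q$, where $M_q$ is the squared maximum of a Gaussian cubic form on the unit sphere of $\mathbb R^q$. The transition between these limits occurs when $h_i$ has order $n^{-1/3}$. Because the tail parameters can be estimated more precisely than this, the bootstrap is uniformly valid.

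Two ideas in the proofs come from earlier work. Rescaling a score that vanishes at a boundary is in the spirit of Ekvall and Bottai (2022). Deriving rates from lower bounds on distances between densities is familiar from mixture models (Ho and Nguyen, 2019). The step specific to this family is a sign argument, which shows that its two sources of asymmetry cannot cancel.

Section 2 sets up the model. Section 3 proves the main result, and Section 4 applies it to estimation and testing. Section 5 discusses the scope of the results.

## 2 The $\mathcal{SNTH}$ Distribution

### 2.1 Definition and Centered Parameterization

Let $\tau_h(x)=x\exp(hx^2/2)$. The $\mathcal{SNTH}$ distribution is the law of the vector $Y$ given by
$$Y_i=\xi_i+\omega_i\tau_{h_i}(Z_i),\qquad Z=U\eta+W,$$
where $U$ is standard half-normal and independent of $W\sim\mathcal N_p(0,\bar\Psi)$. The density of $Z$ is
$$2\phi_p(z;\bar\Psi+\eta\eta^\top)\,\Phi\{\eta^\top\bar\Psi^{-1}z/(1+\eta^\top\bar\Psi^{-1}\eta)^{1/2}\}.$$
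The parameter space $\Theta$ consists of all $\theta=(\xi,\omega,\bar\Psi,\eta,h)$ with $\xi,\eta\in\mathbb R^p$, $\omega=\operatorname{diag}(\omega_i)$, $\omega_i>0$, $h_i\ge0$, and $\bar\Psi$ a positive definite correlation matrix. Neighborhoods and interiors are relative to $\Theta$, so an interior point may have $h_i=0$. Derivatives in $h_i$ are then one-sided.

Write $f_\theta$ for the density of $Y$, $\ell_\theta=\log f_\theta$, $I(\theta)$ for the Fisher information, and $d_H^2(\theta,\theta')=\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2$. The notation $|\cdot|$ is the Euclidean norm. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds with positive constants depending only on the compact parameter set in use.

The variable $U$ has mean $b=\sqrt{2/\pi}$, variance $1-b^2$, and third cumulant $\kappa=b(2b^2-1)>0$. Following the centering idea of Azzalini (1985) and Arellano-Valle and Azzalini (2008), put
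$$\gamma=\omega\eta,\quad \mu=\xi+b\gamma,\quad \Sigma=\omega\bar\Psi\omega+(1-b^2)\gamma\gamma^\top,\quad k_i=h_i/\omega_i^2,\quad \beta=(\mu,\Sigma,k).$$
This change of coordinates is smooth with a smooth inverse, and we identify $\theta$ with $(\beta,\gamma)$. On compact sets $k_i\asymp h_i$ and $|\gamma_i|\asymp|\eta_i|$. The vector $X=\omega Z-b\gamma$ has mean zero and covariance $\Sigma$, and
$$Y_i=\mu_i+\tau_{k_i}(X_i+c_i)-c_i,\qquad c=b\gamma.\tag{1}$$

It will help to let $c$ vary freely in (1). Denote the resulting log-density by $\ell^*(\beta,\gamma,c)$, so that $\ell_\theta=\ell^*(\beta,\gamma,b\gamma)$. Explicitly,
$$\ell^*=\log f_X(z-c;\Sigma,\gamma)-\sum_i\log\tau'_{k_i}(z_i),\qquad z_i=\tau_{k_i}^{-1}(y_i-\mu_i+c_i).\tag{2}$$

### 2.2 Identifiability

**Proposition 1.** *The map $\theta\mapsto f_\theta$ is injective on $\Theta$.*

**Proof.** Put $s_\pm=1+\max(\pm\eta_i,0)^2$. The density of $Z_i$ gives $\log P(\pm Z_i>z)\sim-z^2/(2s_\pm)$ as $z\to\infty$. If $h_i>0$, then $\tau_{h_i}^{-1}(y)^2\sim2\log y/h_i$, and hence
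$$\log P(\pm Y_i>y)/\log y\to-1/(h_is_\pm).$$
If $h_i=0$, both limits are $-\infty$. Since $\min(s_+,s_-)=1$, the limits determine $h_i$.

If $h_i>0$, they also determine $s_+-s_-=\eta_i|\eta_i|$, and two quantiles then determine $\xi_i$ and $\omega_i$. If $h_i=0$, the first three cumulants $\mu_i,\Sigma_{ii},\kappa\gamma_i^3$ determine $\xi_i,\omega_i,\eta_i$. The law of $Z$ can now be recovered, and its covariance determines $\bar\Psi$. ∎

## 3 Fisher Information of the $\mathcal{SNTH}$ Distribution

Fix $\theta_0\in\Theta$ and let $A$ be the set of indices $i$ with $h_i=0$ at $\theta_0$. A *box* $N$ is a neighborhood of $\theta_0$ that is a product of compact intervals in the coordinates $(\beta,\gamma)$, with $k_i$ bounded away from zero for $i\notin A$. Expectation and the $L^2$ norm under $\theta_0$ are denoted by $E_0$ and $\|\cdot\|$.

### 3.1 Bounds on the Log-Density

**Proposition 2.** *For every sufficiently small box $N$ there is a function $B(y)\ge1$ with $\sup_{\theta\in N}E_\theta B^4<\infty$ that bounds the absolute values of $\ell^*$ and its parameter derivatives of order at most four. Here $(\beta,\gamma)\in N$ and $c/b$ ranges over the same intervals as $\gamma$.*

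**Proof.** In (2),
$$\frac{\partial z_i}{\partial c_i}=-\frac{\partial z_i}{\partial\mu_i}=\frac{e^{-k_iz_i^2/2}}{1+k_iz_i^2},\qquad \frac{\partial z_i}{\partial k_i}=-\frac{z_i^3}{2(1+k_iz_i^2)}.$$
The function $\zeta=\phi/\Phi$ satisfies $\zeta(x)\lesssim1+|x|$ and $\zeta'=-\zeta(x+\zeta)$. Thus $\log\Phi$ and its derivatives grow at most polynomially. All the functions in question are therefore bounded by a multiple of $(1+|z|)^m$, with $m$ independent of $N$.

We have $|z_i|\lesssim1+|y_i|$ for all $i$, and $|z_i|\lesssim\log(2+|y_i|)$ for $i\notin A$. Take $B$ to be a multiple of
$$\Big\{1+\sum_{i\in A}|y_i|+\sum_{i\notin A}\log(2+|y_i|)\Big\}^m.$$
The density of $Z_i$ is at most twice that of $\mathcal N(0,1+\eta_i^2)$. Hence $E_\theta B^4$ is bounded once $N$ is so small that $4mh_i(1+\eta_i^2)\le1/2$ for all $i\in A$. ∎

Scheffé's lemma and uniform integrability give the following consequences. Let $g_\theta(y)$ be continuous in $\theta$. If $|g_\theta|\lesssim B^2$, then $E_{\theta'}g_\theta$ is continuous on $N\times N$. If $|g_\theta|\lesssim B$, then $g_\theta\sqrt{f_\theta}$ is continuous in $L^2(dy)$, since it is pointwise continuous and has a continuous norm. In particular, $I(\theta)$ is finite and $\theta\mapsto f_\theta$ is continuously differentiable in $L^1(dy)$.

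### 3.2 Information at Nonzero Skewness

Dots denote the components of a direction in parameter space. The derivative of $\gamma^{\otimes3}$ in the direction $\dot\gamma$ satisfies
$$|d(\gamma^{\otimes3})|^2=3|\gamma|^4|\dot\gamma|^2+6|\gamma|^2(\gamma^\top\dot\gamma)^2.\tag{3}$$

**Proposition 3.** *If $\eta\ne0$, then $I(\theta)$ is nonsingular.*

**Proof.** Let $v=(\dot\xi,\dot\omega,\dot\Psi,\dot\eta,\dot h)$ be a null direction. The derivative of $f_\theta$ along $v$ vanishes, and so does that of each marginal distribution function.

Fix a component and drop its index. Its distribution function is $E\Phi(z-\eta U)$ with $z=\tau_h^{-1}\{(y-\xi)/\omega\}$. Given $Z=z$, the variable $U$ is truncated normal, with
$$E(U\mid Z=z)=\frac{\delta z+\zeta(\delta z)}{\sqrt{1+\eta^2}},\qquad\delta=\frac{\eta}{\sqrt{1+\eta^2}}.$$
Differentiate along $v$, divide by the density of $Z$, and multiply by $-(1+hz^2)$. With $a=\dot\eta/\sqrt{1+\eta^2}$, we obtain for all $z$
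$$(\dot\xi/\omega)e^{-hz^2/2}+P(z)+a(1+hz^2)\zeta(\delta z)=0,\tag{4}$$
where $P(z)=(\dot\omega/\omega)z+\dot hz^3/2+a\delta z(1+hz^2)$ is an odd polynomial.

Suppose that $\delta\ne0$. Letting $\delta z\to+\infty$ shows that $P$ stays bounded, so $P=0$. Letting $\delta z\to-\infty$ then gives $a=0$. Hence $\dot\xi=\dot\omega=\dot\eta=\dot h=0$.

Suppose that $\delta=0$. The odd part of (4) gives $\dot\omega=\dot h=0$. Since $\zeta(0)=b$, the even part gives $\dot\xi=-b\omega\dot\eta$, and also $\dot\eta=0$ if $h>0$.

In vector notation we have shown that $\dot\omega=\dot h=0$, that $\dot\xi=-b\omega\dot\eta$, and that $\dot\eta_i=0$ unless $h_i=0$. Under $\theta+\varepsilon v$, the fixed transformation $(\tau_{h_i}^{-1}\{(Y_i-\xi_i)/\omega_i\})_i$ therefore has the law of
$$U(\eta+\varepsilon\dot\eta)-\varepsilon b\dot\eta+W_\varepsilon,\qquad W_\varepsilon\sim\mathcal N_p(0,\bar\Psi+\varepsilon\dot\Psi).$$
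Its density has zero derivative at $\varepsilon=0$. The density and its derivative have Gaussian tails uniformly for small $\varepsilon$, so all cumulants have zero derivative as well. The third cumulant is $\kappa(\eta+\varepsilon\dot\eta)^{\otimes3}$, so (3) gives $\dot\eta=0$. The covariance then gives $\dot\Psi=0$, and $v=0$. ∎

### 3.3 Scores near Zero Skewness

Suppose now that $\gamma=0$ at $\theta_0$. We express functions of $y$ through $x_i=\tau_{k_i}^{-1}(y_i-\mu_i)$ and put $Q=\Sigma^{-1}$, with the parameters evaluated at $\theta_0$. Under $\theta_0$ we have $X\sim\mathcal N_p(0,\Sigma)$. For a function $a$ of one variable and $t\in\mathbb R^p$, define
$$S_i(a)=(Qx)_i\,a(x_i)-a'(x_i),\qquad H_t=(t^\top Qx)^3-3(t^\top Qt)(t^\top Qx).$$
For smooth functions with derivatives of polynomial growth, Gaussian integration by parts gives
$$E_0\{S_i(a)F\}=E_0\{a(X_i)\partial_iF\},\qquad E_0(H_tF)=E_0\{(t^\top\nabla)^3F\}.\tag{5}$$
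Let $a_k=(1-1/\tau_k')/k$ for $k>0$, and let $a_0(x)=3x^2/2$ be its limit as $k\to0$.

**Proposition 4.** *On a small box there are a vector $r$ and a symmetric three-tensor $T$, depending on $(\theta,y)$, such that the score in the direction $v=(\dot\beta,\dot\gamma)$ equals $\langle w,\psi_\theta\rangle$, where*
$$\psi_\theta=(\partial_\beta\ell_\theta,\ r,\ T),\qquad w=\big(\dot\beta,\ (k_i\dot\gamma_i)_i,\ d(\gamma^{\otimes3})\big).\tag{6}$$
*Both $\psi_\theta$ and its first parameter derivatives are bounded by a multiple of $B$. At $\theta_0$,*
$$\partial_{\mu_i}\ell=S_i(1/\tau'_{k_i}),\quad \partial_{k_i}\ell=S_i\Big(\frac{x^3}{2(1+k_ix^2)}\Big),\quad r_i=bS_i(a_{k_i}),\quad\langle t^{\otimes3},T\rangle=\frac\kappa6H_t,\tag{7}$$
*and the score in the direction $\dot\Sigma$ is $\{x^\top Q\dot\Sigma Qx-\operatorname{tr}(Q\dot\Sigma)\}/2$.*

**Proof.** We have $\partial_{\gamma_i}\ell=b\,\partial_{c_i}\ell^*+\partial_{\gamma_i}\ell^*$. By (1), $\partial_{c_i}\ell^*=0$ when $k_i=0$. Hence $b\,\partial_{c_i}\ell^*=k_ir_i$, where for $i\in A$ we take $r_i$ to be the average of $b\,\partial_{k_i}\partial_{c_i}\ell^*$ over $[0,k_i]$, and for $i\notin A$ we divide by $k_i$.

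The characteristic function of $X$ is $e^{-t^\top\Sigma t/2}\chi(\gamma^\top t)$, where
$$\chi(s)=e^{(1-b^2)s^2/2}Ee^{\mathrm is(U-b)}=1+\kappa(\mathrm is)^3/6+O(s^4).$$
For small $\gamma$ its derivatives have Gaussian decay, so we may differentiate the Fourier inversion formula. For every $\Sigma$, the Taylor expansion of $\log f_X$ at $\gamma=0$ thus has no linear or quadratic term. At $\theta_0$ its cubic term is $\kappa H_\gamma/6$.

In (2), $\gamma$ enters only as the parameter of $f_X$. Taylor's formula therefore gives $\partial_{\gamma_i}\ell^*=3\sum_{j,l}\gamma_j\gamma_lT_{ijl}$, with
$$T_{ijl}=\frac13\int_0^1(1-s)\,(\partial_{\gamma_i}\partial_{\gamma_j}\partial_{\gamma_l}\ell^*)(\beta,s\gamma,b\gamma)\,ds.$$
This proves (6) and the formula for $T$. The bounds follow from Proposition 2. Differentiating (2) at $\theta_0$ gives $\partial_{c_i}\ell^*=S_i(1-1/\tau_{k_i}')$ and the remaining formulas. ∎

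Write $\psi_0=\psi_{\theta_0}$. Its components are linearly dependent when $A\neq\emptyset$, because $r_i$ is then a combination of the entries of $T$ for $i\in A$. However, the coefficients in (6) lie in the closed cone
$$\mathcal C=\{(\dot\beta,u,\Gamma):\ \Gamma\text{ is a symmetric three-tensor and }u_i\Gamma_{iii}\ge0\text{ for all }i\},$$
since there $u_i\Gamma_{iii}=3k_i\gamma_i^2\dot\gamma_i^2$. The next proposition shows that no cancellation occurs on this cone.

**Proposition 5.** *For $w\in\mathcal C$ we have $\|\langle w,\psi_0\rangle\|\asymp|w|$.*

**Proof.** By homogeneity and compactness, it suffices to show that $\langle w,\psi_0\rangle=0$ implies $w=0$. Fix $i$, put $\sigma^2=\Sigma_{ii}$, and let $F$ be a smooth function of one variable with compact support. By (5), (7) and integration by parts,
$$0=E_0\{\langle w,\psi_0\rangle F(X_i)\}=E_0\{a(X_i)F'(X_i)\},$$
where
$$a(x)=\frac{\dot\Sigma_{ii}\,x}{2\sigma^2}+\frac{\dot k_ix^3}{2(1+k_ix^2)}+\frac{\dot\mu_i}{\tau'_{k_i}(x)}+bu_ia_{k_i}(x)+\frac{\kappa\Gamma_{iii}(x^2-\sigma^2)}{6\sigma^4}.$$
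Hence $a(x)e^{-x^2/(2\sigma^2)}$ is constant, and so $a=0$. The odd part of $a$ gives $\dot\Sigma_{ii}=\dot k_i=0$.

If $k_i>0$, then $1/\tau'_{k_i}\to0$ and $a_{k_i}\to1/k_i$ at infinity. We obtain successively $\Gamma_{iii}=0$, $u_i=0$ and $\dot\mu_i=0$.

If $k_i=0$, the coefficient of $x^2$ gives
$$\frac{3b}{2}u_i+\frac{\kappa}{6\sigma^4}\Gamma_{iii}=0.$$
Since $b,\kappa>0$ and $u_i\Gamma_{iii}\ge0$, both terms vanish. Then $\dot\mu_i=0$ too.

What remains of $\langle w,\psi_0\rangle$ is a polynomial with cubic part $\kappa\langle\Gamma,(Qx)^{\otimes3}\rangle/6$, so $\Gamma=0$. Its quadratic part gives $\dot\Sigma=0$. ∎

### 3.4 Two-Sided Bounds for the Information and the Hellinger Distance

For $\theta=(\beta,\gamma)$ and $\theta'=(\beta',\gamma')$, define
$$D(\theta,\theta')=|\beta'-\beta|+\sum_{i=1}^p(k_i+|\gamma|^2+|\gamma'|^2)\,|\gamma_i'-\gamma_i|.$$

**Proposition 6 (Main result).** *Let $p\ge1$ and let $K\subset\Theta$ be compact. Uniformly in $\theta,\theta'\in K$ and $v=(\dot\beta,\dot\gamma)$,*
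$$v^\top I(\theta)v\asymp|\dot\beta|^2+\sum_{i=1}^p(h_i+|\eta|^2)^2\dot\gamma_i^2,\qquad d_H(\theta,\theta')\asymp D(\theta,\theta').\tag{8}$$
*In either parameterization, $\det I(\theta)\asymp\prod_i(h_i+|\eta|^2)^2$. The information is singular if and only if $\eta=0$ and some $h_i=0$. Its null space then has dimension $q=\#\{i:h_i=0\}$ and is given by*
$$\dot\omega=0,\quad\dot\Psi=0,\quad\dot h=0,\quad\dot\xi=-b\omega\dot\eta,\quad\dot\eta_i=0\text{ whenever }h_i>0.$$

**Proof.** We first work in a small box around $\theta_0\in K$. Suppose that $\gamma=0$ at $\theta_0$. Join $\theta$ to $\theta'$ by a path $\theta_s$, $0\le s\le1$, that first moves $\gamma$ linearly to $\gamma'$ and then moves $\beta$ linearly to $\beta'$. Let $w_s$ be the coefficient in (6) associated with its velocity. Then
$$\Delta(\theta,\theta'):=\int_0^1w_s\,ds=\big(\beta'-\beta,\ (k_i(\gamma_i'-\gamma_i))_i,\ \gamma'^{\otimes3}-\gamma^{\otimes3}\big).$$
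This lies in $\mathcal C$ because $x\mapsto x^3$ is increasing. With $m=(\gamma'+\gamma)/2$ and $e=(\gamma'-\gamma)/2$, expansion gives
$$\tfrac14|\gamma'^{\otimes3}-\gamma^{\otimes3}|^2=3|m|^4|e|^2+6(|m|^2+|e|^2)(m^\top e)^2+|e|^6.$$
Thus $|\gamma'^{\otimes3}-\gamma^{\otimes3}|\asymp(|\gamma|^2+|\gamma'|^2)|\gamma'-\gamma|$. Together with (3) and Proposition 5, this yields
$$\frac{d}{ds}\ell_{\theta_s}=\langle w_s,\psi_{\theta_s}\rangle,\qquad\int_0^1|w_s|\,ds\lesssim D,\qquad\|\langle\Delta,\psi_0\rangle\|\asymp|\Delta|\asymp D.\tag{9}$$

If $\gamma\ne0$ at $\theta_0$, choose the box to exclude $\gamma=0$. Put $\psi_\theta=\nabla_\theta\ell_\theta$, $w=v$ and $\Delta=\theta'-\theta$, and use the straight path. Then (9) holds by Proposition 3.

In both cases $E_\theta(\psi_\theta\psi_\theta^\top)$ is continuous. As $\theta\to\theta_0$, therefore,
$$v^\top I(\theta)v=\|\langle w,\psi_0\rangle\|^2+o(|w|^2)\asymp|w|^2\asymp|\dot\beta|^2+\sum_i(k_i+|\gamma|^2)^2\dot\gamma_i^2.$$
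Moreover,
$$\sqrt{f_{\theta'}}-\sqrt{f_\theta}=\frac12\int_0^1\langle w_s,\psi_{\theta_s}\rangle\sqrt{f_{\theta_s}}\,ds.$$
The $L^2(dy)$ continuity of $\psi_\theta\sqrt{f_\theta}$ and (9) give $2d_H=\|\langle\Delta,\psi_0\rangle\|+o(D)$ as $\theta,\theta'\to\theta_0$. Hence (8) holds on a small box.

Cover $K$ by the interiors of finitely many such boxes. Pairs in $K$ that share no box are bounded away from the diagonal. There $D$ and $d_H$ are continuous and positive, the latter by Proposition 1, so they are comparable by compactness. This proves (8). The determinant and the null space follow from (8) and the change of coordinates. ∎

## 4 Inference for the $\mathcal{SNTH}$ Distribution

Let $L_n(\theta)$ be the log-likelihood of $n$ independent observations. Some restriction on $\theta$ is necessary, because $L_n$ is almost surely unbounded on $\Theta$.

To see this, take $\bar\Psi=I_p$, $\eta=0$, $\omega_1=e^{-t}$ and $h_1=2t$, and set $\xi_1$ equal to the first component of one observation. The first marginal density at that value is $e^t\phi(0)$. At any other value $y$ it is $\phi(z)|z|/\{|y-\xi_1|(1+2tz^2)\}$, where $|z|e^{tz^2}=|y-\xi_1|e^t$. Since $|z|\to1$ as $t\to\infty$, the likelihood has order $e^tt^{1-n}$.

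We therefore maximize over an arbitrary fixed compact set $K\subset\Theta$. We put $K_0=K\cap\{\eta=0\}$, assumed nonempty when testing, and let $K_1$ be any compact subset of the interior of $K$. The limit results below also hold along subsequences.

### 4.1 Expansion of the Likelihood

Suppose that the sample is drawn from $\theta_n\in K$, where $\theta_n\to\theta_0$. Let $G_ng$ be $\sqrt n$ times the difference between the sample mean of $g$ and $E_{\theta_n}g$. Put
$$D_n(\theta)=\sqrt n\,D(\theta_n,\theta),\qquad g_{n,\theta}=\sqrt n\,\langle\Delta(\theta_n,\theta),\psi_0\rangle,\qquad V_n(g)=2G_ng-\|g\|^2.$$

**Proposition 7.** *For every sufficiently small box $N$ there is $c_0>0$ such that:*

*(a) $\sup_{K\setminus N}L_n\le L_n(\theta_0)-c_0n$ with probability tending to one;*

*(b) $L_n(\theta)-L_n(\theta_n)\le O_P(1)D_n(\theta)-c_0D_n(\theta)^2$, uniformly on $N$;*

*(c) for each fixed $R$, $2\{L_n(\theta)-L_n(\theta_n)\}=V_n(g_{n,\theta})+o_P(1)$, uniformly on $N\cap\{D_n\le R\}$.*

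*Moreover, $G_n\psi_0$ converges in law to $\mathcal N(0,E_0\psi_0\psi_0^\top)$.*

**Proof.** For (a) we adapt the argument of Wald (1949). The densities are uniformly bounded on $K$, so $\ell_\theta-\ell_{\theta_0}$ is bounded above by a multiple of $B$. By Proposition 1 and monotone convergence, each $\theta\ne\theta_0$ has a neighborhood $O$ in $K$ and a number $t$ for which
$$g=\max\Big\{\sup_{\theta'\in O}\ell_{\theta'}-\ell_{\theta_0},\,-t\Big\}$$
satisfies $E_0g<0$. Since $|g|\lesssim B$, its sample mean under $\theta_n$ converges in probability to $E_0g$. A finite cover of $K\setminus\operatorname{int}N$ proves (a).

For any sampling distribution, a finite-dimensional family with $|g_\theta-g_{\theta'}|\le B|\theta-\theta'|$ satisfies
$$E\sup_{|\theta-\theta_0|\le\varepsilon}|G_n(g_\theta-g_{\theta_0})|\le C\varepsilon(EB^2)^{1/2},\tag{10}$$
where $C$ depends only on the dimension (van der Vaart, 1998, Example 19.7 and Corollary 19.35). We apply this to $\psi_\theta$. The convergence of $G_n\psi_0$ follows from Lyapunov's theorem, Proposition 2 and $E_0\psi_0=0$. Hence $\sup_N|G_n\psi_\theta|=O_P(1)$.

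Along the path in (9) from $\theta_n$ to $\theta$,
$$L_n(\theta)-L_n(\theta_n)=\sqrt n\int_0^1\langle w_s,G_n\psi_{\theta_s}\rangle\,ds-n\,\mathrm{KL},\qquad \mathrm{KL}=E_{\theta_n}(\ell_{\theta_n}-\ell_\theta).\tag{11}$$
Since $\mathrm{KL}\ge d_H^2\gtrsim D^2$, this proves (b).

If $D_n\le R$, the path shrinks uniformly to $\theta_0$, because $D\gtrsim|\beta'-\beta|+|\gamma'-\gamma|^3$. By (9) and (10), the first term of (11) is then $G_ng_{n,\theta}+o_P(1)$. Write $\ell'_s=\langle w_s,\psi_{\theta_s}\rangle$. Using $E_{\theta_s}\ell_s'=0$ and Fubini's theorem,
$$\mathrm{KL}=\int_0^1(E_{\theta_s}-E_{\theta_n})\ell_s'\,ds=\int_0^1\!\!\int_0^sE_{\theta_t}(\ell'_t\ell'_s)\,dt\,ds=\tfrac12\|\langle\Delta,\psi_0\rangle\|^2+o(D^2).$$
The last step uses (9) and the continuity noted after Proposition 2. This proves (c). ∎

### 4.2 Parameter Estimation

Let $\hat\theta_n$ maximize $L_n$ over $K$. With the convention $1/0=\infty$, define
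$$\varepsilon_{ni}(\theta)=\min\Big\{n^{-1/6},\ \frac{n^{-1/2}}{h_i+|\eta|^2}\Big\}.$$

**Proposition 8.** *Under every sequence $\theta_n\in K$, we have $D(\theta_n,\hat\theta_n)=O_P(n^{-1/2})$ and $L_n(\hat\theta_n)-L_n(\theta_n)=O_P(1)$. Consequently,*
$$\hat\beta_n-\beta_n=O_P(n^{-1/2}),\qquad\hat\eta_{ni}-\eta_{ni}=O_P\{\varepsilon_{ni}(\theta_n)\}.$$
*The rate for $\eta_i$ is optimal. If $\theta_n\in K_1$, there are $c_1>0$ and $\theta_n'\in K$ such that, for large $n$, every estimator of $\eta_i$ has error at least $c_1\varepsilon_{ni}(\theta_n)$ with probability at least $1/4$ under $\theta_n$ or under $\theta_n'$.*

**Proof.** Pass to a subsequence along which $\theta_n$ converges. The first two assertions follow from Proposition 7(a,b). The rates follow from
$$D\gtrsim|\beta'-\beta|+(k_i+|\gamma|^2)|\gamma_i'-\gamma_i|+|\gamma_i'-\gamma_i|^3$$
and $\eta_i=\gamma_i\{\Sigma_{ii}-(1-b^2)\gamma_i^2\}^{-1/2}$.

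For the lower bound, obtain $\theta_n'$ by increasing $\gamma_{ni}$ by $a\varepsilon_{ni}$, with $0<a\le1$ and all other centered coordinates fixed. Then $|\eta'_{ni}-\eta_{ni}|\asymp a\varepsilon_{ni}$, while (8) gives $\sqrt n\,d_H\lesssim a$. For small $a$, the two sample laws are within total variation distance $1/2$. Le Cam's two-point argument gives the claim. ∎

### 4.3 The Likelihood Ratio Test of Symmetry

The LRT statistic for $\eta=0$ is $\Lambda_n=2(\sup_KL_n-\sup_{K_0}L_n)$. Fix $\theta_0\in K_0$ and evaluate $r_i$ at $\theta_0$, as in (7). Let $\Pi$ be the orthogonal projection onto the complement of the location scores $\partial_{\mu_i}\ell$. Let $G$ be the centered Gaussian linear functional on the span of the components of $\psi_0$ with $\operatorname{Var}G(g)=\|g\|^2$.

**Proposition 9.** *Let $\theta_n\in K_0$ converge to an interior point $\theta_0$ of $K$, with $n^{1/3}k_{ni}\to\lambda_i\in[0,\infty]$ for each $i$. Put $J=\{i:\lambda_i<\infty\}$, and let $t_J$ denote $t$ with its coordinates outside $J$ set to zero. Under $\theta_n$, the statistic $\Lambda_n$ converges in law to*
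$$\Lambda=\sup_{t\in\mathbb R^p}\big[2G\{\Pi g(t)\}-\|\Pi g(t)\|^2\big],\qquad g(t)=\sum_{i\notin J}t_ir_i+\sum_{i\in J}\lambda_it_ir_i+\frac\kappa6H_{t_J}.$$
*The distribution function of $\Lambda$ is continuous.*

**Proof.** Choose a small box $N\subset K$. By Proposition 8, applied to $K$ and $K_0$, both likelihood maximizers satisfy $D_n=O_P(1)$. By Proposition 5,
$$V_n(g_{n,\theta})\le O_P(1)D_n(\theta)-c_2D_n(\theta)^2$$
for some $c_2>0$, even if $\mu$ is allowed to range over all of $\mathbb R^p$. The maximizers of $V_n(g_{n,\theta})$, with or without the constraint $\gamma=0$, therefore also satisfy $D_n=O_P(1)$. By Proposition 7(c), we may compute both suprema from $V_n$ and leave $\mu$ unrestricted, at a cost of $o_P(1)$.

Write $g_{n,\theta}=e+l+g_n$. Here $e$ comes from $(\Sigma,k)$, $l$ is a combination of location scores, and
$$g_n=\sqrt n\Big(\sum_ik_{ni}\gamma_ir_i+\frac\kappa6H_\gamma\Big).$$
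By Proposition 4, $e$ is even in $x$, while $l$ and $g_n$ are odd. Orthogonality gives
$$V_n(g_{n,\theta})=V_n(e)+V_n(l+g_n-\Pi g_n)+V_n(\Pi g_n).\tag{12}$$
Because $N$ is a product, the maxima of the first two terms do not depend on $\gamma$. They cancel in $\Lambda_n$, so $\Lambda_n=\sup_\gamma V_n(\Pi g_n)+o_P(1)$.

Substitute $t_i=n^{1/6}\gamma_i$ for $i\in J$ and $t_i=\sqrt n\,k_{ni}\gamma_i$ for $i\notin J$. The range of $t$ eventually contains every bounded set. For $i\notin J$ we have $n^{1/6}\gamma_i=t_i/(n^{1/3}k_{ni})\to0$, so $g_n\to g(t)$ uniformly for bounded $t$. Proposition 5, minimized over $\dot\mu$, gives
$$\|\Pi g_n\|\gtrsim|t-t_J|+|t_J|^3$$
uniformly in $n$, and the same bound holds for $\Pi g(t)$. With arbitrarily high probability, the suprema can thus be restricted to a fixed ball. The convergence of $G_n\psi_0$ and the continuous mapping theorem give the limit.

Finally, $\Lambda$ is a finite convex function of the finite-dimensional Gaussian vector $G$, with minimum zero. For $x>0$, the set $\{\Lambda=x\}$ is the boundary of a convex set and has probability zero. Along the first coordinate axis, $\Pi g(s,0,\dots,0)=s^m\{g_*+o(1)\}$ as $s\to0$, where $m\in\{1,3\}$ and $g_*\ne0$ by Proposition 5. Using both signs of $s$, we see that $\Lambda=0$ forces $G(g_*)=0$, which has probability zero. ∎

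At a fixed parameter value the limit depends only on $p$ and $q$. For independent standard normal variables $g_{ijl}$, define
$$M_q=\max_{u\in\mathbb R^q,\ |u|=1}\Big(\sum_{i,j,l=1}^qg_{ijl}u_iu_ju_l\Big)^2,\qquad M_0=0.$$

**Proposition 10.** *Let $\theta_0\in K_0$ be an interior point of $K$ with exactly $q$ zero tail parameters. Under $\theta_0$, $\Lambda_n$ converges in law to the independent sum $\chi^2_{p-q}+M_q$. For $q\ge1$,*
$$\lim_{x\to\infty}\frac{P(\chi^2_{p-q}+M_q>x)}{P(\chi^2_p>x)}=3^{(q-1)/2}.\tag{13}$$
*In particular, the limit law is $\chi^2_p$ if and only if $q\le1$.*

**Proof.** Apply Proposition 9 with $J=A$ and $\lambda_i=0$ on $A$. Let $t$ be supported on $A$. For $i\notin A$, the variables $X_i$ and $t^\top QX$ have covariance $t_i=0$ and are independent. By (5),
$$E_0\{S_i(a)H_t\}=3(Qt)_i\,E_0\big[a(X_i)\{(t^\top QX)^2-t^\top Qt\}\big]=0.$$
For $i\in A$ the location score is linear, so it too is orthogonal to $H_t$. Thus $\Pi H_t=H_t$, and $H_t$ is orthogonal to $\Pi r_i$ for all $i\notin A$. The supremum splits into two independent parts.

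The $\Pi r_i$ are linearly independent by Proposition 5, so the first part is $\chi^2_{p-q}$. Since $H_{st}=s^3H_t$, the second part is $\sup_{t\ne0}G(H_t)^2/\|H_t\|^2$. By (5), $E_0(H_tH_{t'})=6(t^\top Qt')^3$. After a linear change of variables, the normalized field has covariance $(u^\top u')^3$ on the unit sphere of $\mathbb R^q$. The second part is therefore distributed as $M_q$.

We use the leading term of the tube formula (Kuriki and Takemura, 2001). Let $\mathcal M$ be a compact smooth $d$-dimensional submanifold of a unit sphere, without boundary, and let $g$ be a standard normal vector. Then, as $x\to\infty$,
$$P\Big(\max_{m\in\mathcal M}\langle g,m\rangle>\sqrt x\Big)\sim\frac{\operatorname{vol}(\mathcal M)}{\operatorname{vol}(\mathbb S^d)}\,P(\chi^2_{d+1}>x).$$
The map $u\mapsto u^{\otimes3}$ embeds $\mathbb S^{q-1}$ with a symmetric image and multiplies lengths by $\sqrt3$, by (3). Hence $P(M_q>x)\sim3^{(q-1)/2}P(\chi^2_q>x)$.

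Conditioning on the $\chi^2_{p-q}$ summand gives (13), because $P(\chi^2_{p-q}>x-x_0)=o\{P(\chi^2_p>x)\}$ for each fixed $x_0$. The last assertion follows from (13) and $M_1\sim\chi^2_1$. ∎

### 4.4 A Uniformly Valid Test of Symmetry

By (13), the $\chi^2_p$ calibration rejects too often at small levels when $q\ge2$, and in practice $q$ is unknown. The parametric bootstrap often fails at boundaries and singularities (Andrews, 2000; Drton and Williams, 2011), but here it needs no modification.

Let $\tilde\theta_n$ maximize $L_n$ over $K_0$. Define the bootstrap $p$-value $\pi_n$ as $P_\theta(\Lambda_n\ge x)$, evaluated at $\theta=\tilde\theta_n$ and at the observed value $x$ of $\Lambda_n$. Put
$$\rho(\theta)=\sum_ih_i|\eta_i|+|\eta|^3.$$

**Proposition 11.** *Let $0<\alpha<1$.*

*(a) We have $\sup_{\theta\in K_0\cap K_1}|P_\theta(\pi_n\le\alpha)-\alpha|\to0$.*

*(b) If $\theta_n\in K$ and $\sqrt n\,\rho(\theta_n)\to\infty$, then $P_{\theta_n}(\pi_n\le\alpha)\to1$.*

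*(c) If $\theta_n\in K_1$ and $\sqrt n\,\rho(\theta_n)\to0$, then the power of any test at $\theta_n$ differs by $o(1)$ from its rejection probability at the null point $(\beta_n,0)$.*

**Proof.** For (a), compactness reduces the claim to sequences as in Proposition 9. Proposition 8, applied to $K_0$, gives $\tilde\beta_n-\beta_n=O_P(n^{-1/2})$. Hence $(\tilde\theta_n,n^{1/3}\tilde k_n)\to(\theta_0,\lambda)$ in probability.

Let $F$ be the distribution function of $\Lambda$. By Proposition 9 and Pólya's theorem, the distribution function of $\Lambda_n$ converges uniformly to $F$ along every deterministic null sequence with these limits. The same therefore holds in probability along $\tilde\theta_n$. Thus $\pi_n=1-F(\Lambda_n)+o_P(1)$, which is asymptotically uniform on $[0,1]$.

For (b), Proposition 8 shows that $\Lambda_n=O_P(1)$ under every null sequence. It is thus enough to prove that $\Lambda_n\to\infty$ in probability under $\theta_n$, and we may assume $\theta_n\to\theta_0$. If $\theta_0\notin K_0$, apply Proposition 7(a) with a box disjoint from $K_0$. If $\theta_0\in K_0$, Proposition 7(a) puts $\tilde\theta_n$ in $N$ with probability tending to one. Since $D(\theta_n,\tilde\theta_n)\gtrsim\rho(\theta_n)$, Proposition 7(b) gives $L_n(\theta_n)-L_n(\tilde\theta_n)\to\infty$ in probability.

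For (c), the point $(\beta_n,0)$ eventually belongs to $K_0$. By (8), its Hellinger distance from $\theta_n$ is $O\{\rho(\theta_n)\}=o(n^{-1/2})$. The total variation distance between the two sample laws therefore tends to zero. ∎

### 4.5 The Likelihood Ratio Test of Normality

For the hypothesis $\eta=0$, $h=0$, Mondal and Genton (2023) use marginal tests with a Bonferroni correction because the information is singular. The joint LRT can also be calibrated.

**Proposition 12.** *Let $\theta_0$ be an interior point of $K$ with $\eta=h=0$. Define the matrix $R$ by $R_{ij}=3\cdot1_{\{i=j\}}+(\bar\Psi^{-1})_{ij}\bar\Psi_{ij}^3$. Under $\theta_0$, the LRT statistic for $\eta=h=0$ converges in law to*
$$M_p+\max_{t\in[0,\infty)^p}(2t^\top V-t^\top Rt),$$
*where $V\sim\mathcal N_p(0,R)$ is independent of $M_p$.*

**Proof.** The reduction to (12) is unchanged, and the last term of (12) yields $M_p$. In the even term, $k$ is now zero under the null and nonnegative under the alternative, while $\Sigma$ is locally unrestricted under both.

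The scores for $\Sigma$ span the centered even quadratic polynomials, which include $S_i(x)$. By (5), $S_i(x^3-3\Sigma_{ii}x)$ is orthogonal to all of them. It is therefore twice the residual of the $k_i$-score after projection on the $\Sigma$-scores.

Positive rescaling of these residuals does not change the cone they generate, so we may take $\Sigma=\bar\Psi$. For $a(x)=x^3-3x$, two applications of (5) give
$$E_0\{S_i(a)S_j(a)\}=Q_{ij}E_0\{a(X_i)a(X_j)\}+1_{\{i=j\}}E_0\{a'(X_i)^2\}=6R_{ij}.$$
Maximizing over the cone gives the second term. Independence follows from the orthogonality of even and odd functions. ∎

## 5 Discussion

The quantities $h_i+|\eta|^2$ govern likelihood inference for the $\mathcal{SNTH}$ distribution. They determine the rank and conditioning of the information, the rate at which each skewness parameter can be estimated, and the size of the detectable departures from symmetry. At $\eta=0$, the condition $h\ne0$ does not in general ensure either nonsingularity or a $\chi^2_p$ limit. The correct conditions are $q=0$ and $q\le1$, respectively.

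The results concern fixed $p$ and compact parameter sets, and the constants in (8) are not explicit. We have not studied the finite-sample accuracy of the bootstrap test. Since the unrestricted likelihood is unbounded, a natural next problem is to find a penalty that replaces the compactness restriction while preserving these limits.
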